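\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hx}{\mathcal{H}_\xi}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rz}{\mathcal{R}_0}

\begin{document}

\title{On the existence of a tail index for Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative Adversarial Networks produce samples by applying a neural network to a simple prior. Oriol and Miot proved that with a Gaussian-type prior the tail index $\xi$ of the output is at most $0$, provided that it exists, and they left its existence open beyond piecewise linear networks. We settle this question. For such a prior and any finite network with ReLU, leaky ReLU, ELU, sigmoid, tanh, softplus, SiLU, Mish or GELU activations, the index exists if and only if the output has no atom at its upper endpoint. It is $0$ when the output is unbounded above, and every $\xi\leq 0$ occurs. This follows from a necessary and sufficient condition, valid for all generators and prior densities definable in a large o-minimal structure. The main tool is that integrals of nonnegative definable functions are definable up to an arbitrarily small relative error.
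\end{abstract}

\section{Introduction}
Extrapolating from the samples of a generative model to rarer events usually assumes that the generated law has a tail index, that is, lies in the domain of attraction of an extreme value distribution. Most of what is known about the tails of such models consists of upper bounds. A Lipschitz generator does not create tails heavier than those of its prior (see \cite{Wiese2019} and \cite{Jaini2020}). Oriol and Miot \cite[Theorem 3]{Oriol2021} showed that if a Lipschitz image of a Gaussian-type prior has a tail index, then this index is nonpositive. Tam and Dunson \cite{Tam2025} later gave concentration inequalities for log-concave priors, priors on manifolds and diffusion models. None of these bounds gives the existence of the index, and we will see that an analytic Lipschitz image of a Gaussian may have none. Existence results rely on a special form of the generator: it is piecewise linear in Huster et al.\ \cite{Huster2021} (see \cite{Lafon2023} for multivariate outputs) and homogeneous in \cite{Hashorva2015}. The general case is posed as an open question in \cite{Oriol2021}.

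Our main result, Theorem \ref{thm:main}, turns the hypothesis of \cite{Oriol2021} into a conclusion. It says exactly when the index exists and what it equals, for light or heavy tailed priors and without a Lipschitz assumption. We use instead the fact that neural networks are definable in o-minimal structures (see \cite{Bareilles2025} and \cite{Kratsios2026}). The difficulty is that a tail probability is an integral, and integration does not preserve definability. Section \ref{sec:omin} shows that it does so approximately. Section \ref{sec:end} gives the additional estimate needed for bounded outputs, and Section \ref{sec:evt} proves the main result.\\

\underline{Notations}. Throughout the paper:
\begin{itemize}
\item[-] $Z$ is a random vector in $\R^d$ (the prior), $f:\R^d\to\R$ is the generator and $Y=f(Z)$,
\item[-] $G_k^d$, for $k\in\N$, is the prior of \cite{Oriol2021}, with density proportional to $\norm{x}^k e^{-\norm{x}^2/2}$,
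\item[-] $\Phi$ is the standard Gaussian distribution function and $z^+=\max(z,0)$,
\item[-] $S(s)=\Prob(Y>s)$, and $\omega=\sup\{s: S(s)>0\}\leq\infty$ is the upper endpoint of $Y$,
\item[-] for $t>0$, $T(t)=S(t)$ if $\omega=\infty$ and $T(t)=S(\omega-1/t)$ if $\omega<\infty$, so that $T>0$,
\item[-] $\rho=\sup\{p\geq 0: T(t)=O(t^{-p})\text{ as }t\to\infty\}$ and $\alpha=\sup\{p\geq 0:\E\norm{Z}^p<\infty\}$, both in $[0,\infty]$, with $1/\infty=0$,
\item[-] $\Hx(x)=\exp(-(1+\xi x)^{-1/\xi})$ for $1+\xi x>0$, and $\mathcal{H}_0(x)=\exp(-e^{-x})$,
\item[-] $Y\in\D(\Hx)$, or ``$Y$ has tail index $\xi$'', means that the maximum of $n$ independent copies of $Y$ converges in law to $\Hx$ after an affine normalisation.
\end{itemize}

\section{Tail asymptotics through o-minimality}\label{sec:omin}
This section shows that the integral of a nonnegative definable function is within a factor close to $1$ of a definable function of the parameters. In particular, tail probabilities of definable generators are asymptotically equivalent to definable functions.

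\begin{definition}
Let $\Rz$ be the structure $\R_{\mathcal G}$ of \cite{DS2000}, the real field with multisummable series. A set or function is \emph{definable} if it is described by a first-order formula, with real parameters, in the structure $(\Rz,\exp)$. A function with values in $[0,\infty]$ is definable if its restriction to the set where it is finite is definable.
\end{definition}

The structure $\Rz$ defines the restrictions of analytic functions to compact boxes, and the restrictions to small intervals $[0,r]$ of Borel sums in the positive direction. Hence every function obtained from polynomials, $\exp$ and $\log$ by arithmetic, composition and case distinctions is definable. So is $\Phi$, because for $z>0$
$$
1-\Phi(z)=\frac{e^{-z^2/2}}{z\sqrt{2\pi}}\,E(z^{-2}),\qquad E(s)=\int_0^\infty \frac{e^{-u}\,du}{\sqrt{1+2su}}\text{ ,}
$$
and $E$ is the Borel sum of $\sum_n(-1)^n(2n-1)!!\,s^n$. Thus finite networks with the activations listed in the abstract are definable, even with pooling, gating, layer normalisation and softmax attention. So are the densities of $G_k^d$, of the Gaussian, Laplace, Student and Pareto laws, of uniform laws on boxes or balls, and of their products and finite mixtures.

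\begin{thm}[{van den Dries and Speissegger \cite[Theorems A and B]{DS2000}}]\label{thm:ds}
The structure $\Rz$ is o-minimal and polynomially bounded, and $(\Rz,\exp)$ is o-minimal: its definable subsets of $\R$ are finite unions of points and intervals. Every definable function is given, on each piece of a finite definable partition, by a composition of $\Rz$-definable functions, $\exp$ and $\log$ (extended by $0$ on $]-\infty,0]$).
\end{thm}

The last assertion is the usual form of quantifier elimination with a universal axiomatisation. We also need the following case of the Wilkie inequality.

\begin{thm}[{van den Dries \cite[Section 5]{Dries1997}}]\label{thm:wilkie}
Let $F$ be an elementary extension of $\Rz$ which is the definable closure of $\R$ and $n$ elements. For any nonzero $y_0,\dots,y_n\in F$ there are reals $r_0,\dots,r_n$ in the field of exponents of $\Rz$, not all zero, and an integer $N\geq1$ such that $1/N\leq\prod_i|y_i|^{r_i}\leq N$.
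\end{thm}

The following properties of o-minimal structures are used freely (see \cite{Dries1998}). Definable sets are Borel. Limits, derivatives and inverses of definable functions are definable. A definable function of one variable is $\mathcal C^2$ and either constant or strictly monotone on each of finitely many intervals covering all but finitely many points of its domain, so it has one-sided limits in $[-\infty,\infty]$. In a definable family of subsets of $\R$, the number of components is bounded. Definable sets are finite disjoint unions of cells, and the nonempty fibres of a cell along the last coordinate are either all points or all open intervals. The cells can be chosen so that a given definable function agrees on each of them with a definable $\mathcal C^1$ function on an open neighbourhood.

Parametric integrals have an exact description for subanalytic and related integrands (see \cite{CLR2000}, \cite{CM2011} and \cite{CCRS2023}). These classes contain neither the Gaussian density nor the sigmoid on the whole line. We replace an exact description by an approximate one.

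\begin{thm}\label{thm:int}
Let $g:\R^m\times\R^d\to[0,\infty]$ be definable and $I(a)=\int_{\R^d}g(a,x)\,dx$. For every $\lambda>1$ there is a definable $h_\lambda:\R^m\to[0,\infty]$ such that
$$
\forall a\in\R^m,\qquad \lambda^{-1}h_\lambda(a)\leq I(a)\leq\lambda\, h_\lambda(a)\text{ .}
$$
If $m=1$ and $I$ is finite, then either $I(t)=0$ for all large $t$, or $I(t)\sim h(t)$ as $t\to\infty$ for some positive definable function $h$.
\end{thm}

The proof works for any polynomially bounded o-minimal $\Rz$ defining $\exp$ on $[0,1]$, since the two cited theorems hold in that generality. It rests on the next lemma. The choice of $G$ in its last step adapts Rosenlicht's asymptotic integration in Hardy fields of finite rank \cite{Rosenlicht1983}. What we add is uniformity in the parameters, which allows the integration to be iterated.

\begin{lem}\label{lem:prim}
Let $g:\R^m\times\R\to\R$ be definable and $\epsilon>0$. There is a definable $G:\R^m\times\R\to\R$ such that, for every $a\in\R^m$ and all but finitely many $x$, the derivative $\partial_xG(a,x)$ exists and
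\begin{equation}\label{eq:prim}
|\partial_xG(a,x)-g(a,x)|\leq\epsilon\,|g(a,x)|\text{ .}
\end{equation}
\end{lem}

\begin{proof}
Call a definable set $A\subset\R^m\times\R$ \emph{thin} if all its fibres $A_a\subset\R$ are finite. A definable set differs from its fibrewise interior by a thin set, and a definable function is locally $\mathcal C^1$ in $x$ outside a thin set. For definable $G$, let $A_G$ be the set where $\partial_xG$ exists and (\ref{eq:prim}) holds.

It is enough to cover $\R^{m+1}$ by a thin set and finitely many sets $A_{G_1},\dots,A_{G_l}$. Indeed, we then take $G=G_i$ on $A_{G_i}\setminus\bigcup_{j<i}A_{G_j}$ and $G=0$ elsewhere, and (\ref{eq:prim}) holds on the fibrewise interiors of these pieces. Suppose that no such cover exists. Then there is an ultrafilter $\U$ of definable subsets of $\R^{m+1}$ which contains no thin set and no set $A_G$.

\textbf{Step 1: a differential field.}
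Identify two definable functions $\R^{m+1}\to\R$ when they agree on a set of $\U$. This gives an ordered field $K\supset\R$, in which an inequality holds when it holds on a set of $\U$. Since $\U$ contains no thin set, $\partial_x$ induces a derivation $u\mapsto u'$ on $K$. It vanishes on the subfield $K_0$ given by functions of $a$ alone. For $y\neq0$ put $y^\dagger=y'/y$.

Write $u\preceq w$ if $|u|\leq N|w|$ for some integer $N\geq 1$. Write $u\asymp w$ if $u\preceq w\preceq u$, and $u\prec w$ if $w\preceq u$ fails. Note that $u\prec w$ implies $w\neq 0$ and $w+u\asymp w$.

We have $g\neq0$ in $K$, as otherwise $A_0\in\U$. To reach a contradiction it suffices to find $G\in K$ with $G'\asymp g$. In that case $r=\sup\{s\in\R:s\leq g/G'\}$ is finite, and $|g/G'-r|\leq\delta$ for every real $\delta>0$. Hence $|rG'-g|\leq\epsilon|g|$ in $K$, that is $A_{rG}\in\U$.

\textbf{Step 2: bounded elements have small derivatives.}
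Say that a nonzero $y\in K$ is \emph{moving} if there is no $c\in K_0$ with $y\asymp c$. We claim that
\begin{equation}\label{eq:small}
y\text{ moving and }u\preceq1\quad\Longrightarrow\quad u'\prec y^\dagger\text{ .}
\end{equation}
In particular $y^\dagger\neq0$. Suppose instead that $y^\dagger\preceq u'$. There are then an integer $N$ and a cell $A\in\U$ on which $u$ and $y$ are $\mathcal C^1$ in $x$, $y$ does not vanish, $\partial_xu$ has constant sign, and
$$
|u|\leq N,\qquad \bigl|\partial_x\log|y|\bigr|\leq N|\partial_xu|\text{ .}
$$
As $A$ is not thin, each nonempty fibre $A_a$ is an open interval. On it $u(a,\cdot)$ is monotone, so $\log|y(a,\cdot)|$ varies by at most $2N^2$. Choose $s(a)\in A_a$ definably: the midpoint, the point at distance $1$ from the only finite end, or $0$ if $A_a=\R$. Then $c(a)=y(a,s(a))$ gives an element of $K_0$ with $y\asymp c$. This contradiction proves (\ref{eq:small}).

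\textbf{Step 3: a subfield of finite rank.}
By Theorem \ref{thm:ds} there are $\theta_1,\dots,\theta_n\in K$, with $\theta_n=g$, such that each $\theta_j$ is a coordinate function, or an $\Rz$-definable function of earlier terms, or the $\exp$ or $\log$ of an earlier term. Let
$$
F=\{\varphi(\theta_1,\dots,\theta_n)\;:\;\varphi:\R^n\to\R\text{ definable in }\Rz\}\subset K\text{ .}
$$
Since $\Rz$ has definable Skolem functions, \L o\'s's argument shows that the field $F$ is an elementary extension of $\Rz$, generated by the $\theta_j$. Theorem \ref{thm:wilkie} therefore applies to $F$.

The field $F$ is stable under the derivation. Indeed, let $\varphi:\R^l\to\R$ be definable in $\Rz$ and $u\in F^l$. Partition $\R^l$ into $\Rz$-definable cells on each of which $\varphi$ agrees with an $\Rz$-definable $\mathcal C^1$ function $\tilde\varphi$ on a neighbourhood. The preimage under $u$ of one cell is in $\U$, and the chain rule gives $\varphi(u)'=\sum_i\partial_i\tilde\varphi(u)\,u_i'$, with coefficients in $F$. Together with the rules for $\exp$ and $\log$, this gives $\theta_j'\in F$ by induction on $j$, and then $u'\in F$ for all $u\in F$.

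Next, the elements $y^\dagger$, for moving $y\in F$, fall into at most $n$ classes for $\asymp$. Otherwise take moving $y_0,\dots,y_n\in F$ with pairwise inequivalent $y_i^\dagger$, and let $u=\prod_i|y_i|^{r_i}\asymp1$ be given by Theorem \ref{thm:wilkie}. Let $y_j^\dagger$ be the largest for $\preceq$ among those with $r_j\neq0$. Then
$$
u'\asymp u^\dagger=\sum_i r_i\,y_i^\dagger\asymp y_j^\dagger\text{ ,}
$$
which contradicts (\ref{eq:small}).

\textbf{Step 4: choice of $G$.}
If $g\asymp c$ with $c\in K_0$, take $G=cx$. Otherwise $F$ has moving elements, and by Step 3 we can choose one, $y$, with $y^\dagger$ minimal for $\preceq$. Put $w=g/y^\dagger\in F$. If $w\asymp c$ with $c\in K_0$, take $G=c\log|y|$, so that $G'=cy^\dagger\asymp g$. If $w$ is moving, then $u=y^\dagger/w^\dagger\preceq1$ by minimality. Taking $G=wu$, we get from (\ref{eq:small})
$$
G'=w\,(w^\dagger u+u')=w\,(y^\dagger+u')\asymp w\,y^\dagger=g\text{ .}
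$$
In all cases $G'\asymp g$, as required in Step 1.
\end{proof}

The theorem follows by integrating one variable at a time.

\begin{proof}[Proof of Theorem \ref{thm:int}]
\textbf{Case $d=1$.}
The set of $a$ for which $g(a,\cdot)=\infty$ on an open interval is definable, and there we put $h_\lambda=\infty$. For any other $a$ the value $\infty$ is taken finitely often and may be replaced by $0$. So we may assume $g$ finite. Apply Lemma \ref{lem:prim} with $\epsilon=1-1/\lambda$. Let $\Sigma_a$ be the set of $x$ where $G(a,\cdot)$ is not locally $\mathcal C^1$ or (\ref{eq:prim}) fails. These sets form a definable family of finite sets, so their size is bounded. On each component $]b,c[$ of $\R\setminus\Sigma_a$ the function $G(a,\cdot)$ is nondecreasing. Hence
$$
h_\lambda(a)=\int_\R\partial_xG(a,x)\,dx=\sum_{]b,c[}\bigl(G(a,c^-)-G(a,b^+)\bigr)\in[0,\infty]
$$
is definable, where $G(a,c^-)$ and $G(a,b^+)$ are one-sided limits. By (\ref{eq:prim}) it lies between $(1-\epsilon)I(a)=I(a)/\lambda$ and $(1+\epsilon)I(a)\leq\lambda I(a)$.

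\textbf{Case $d\geq2$.}
Treat $x_1,\dots,x_{d-1}$ as parameters and approximate $\int g\,dx_d$ by a definable function within a factor $\sqrt\lambda$. Apply the induction hypothesis to this function with the factor $\sqrt\lambda$, and use Tonelli's theorem.

Finally let $m=1$ and let $I$ be finite. The function $h_2$ is eventually zero or eventually positive. In the first case $I$ is eventually zero. In the second, the definable function $h_\lambda/h_2$ has a limit $c_\lambda\in[1/(2\lambda),2\lambda]$, so all limit points of $I/h_2$ lie in $[c_\lambda/\lambda,\lambda c_\lambda]$. Thus $\limsup I/h_2\leq\lambda^2\liminf I/h_2$ for every $\lambda>1$. So $I/h_2$ tends to some $c\in[1/2,2]$, and we take $h=ch_2$ for large $t$.
\end{proof}

\section{Endpoint estimates through differential algebra}\label{sec:end}
This section shows that the output of a usual network with a light tailed prior falls within distance $s$ of a given value with polynomially small probability, unless this value is an atom. It will be applied at the endpoint $\omega$.

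\begin{definition}
A \emph{standard network} has finitely many units $u_j=\sigma_j(z_j)$, where $z_j$ is an affine function of the input $x$ and of $u_1,\dots,u_{j-1}$. Its output $f$ is an affine function of $x$ and of all the units. Each $\sigma_j$ is ReLU, leaky ReLU, ELU or SELU, or one of the analytic activations
$$
\frac1{1+e^{-z}},\quad\tanh z,\quad\log(1+e^z),\quad\frac z{1+e^{-z}},\quad z\tanh\log(1+e^z),\quad z\Phi(z)\text{ ,}
$$
the last one being GELU. Put $\kappa=2$ if GELU is used and $\kappa=1$ otherwise. The prior $Z$ is \emph{light} for $f$ if it has a bounded density and $\Prob(\norm Z>r)=O(e^{-cr^\kappa})$ for some $c>0$.
\end{definition}

Depth, width and weights are arbitrary. Convolutions, skip connections and max pooling are included. The priors $G_k^d$ are light for every standard network.

\begin{thm}\label{thm:ball}
Let $f$ be a standard network and let $Z$ be light for $f$. If $v\in\R$ and $\Prob(Y=v)=0$, there is $\gamma>0$ such that $\Prob(|Y-v|<s)=O(s^\gamma)$ as $s\to0$.
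\end{thm}

We first show that finitely many derivatives of a network cannot all be very small at one point. The algebraic fact behind this is the simplicity argument of Picard--Vessiot theory (see \cite[Chapter 1]{PS2003}), which we prove in the form we need.

\begin{lem}\label{lem:simple}
Let $\mathcal A$ be a ring of real analytic functions on $\R^d$, obtained from $\R$ in finitely many steps. Each step adjoins to the current ring $\mathcal B$ either
\begin{itemize}
\item[(a)] $1/b$, where $b\in\mathcal B$ has no zero, or
\item[(b)] an analytic function $\theta$ with $\partial_i\theta\in\mathcal B$ for all $i$, or
\item[(c)] $\theta$ and $1/\theta$, where $\theta=e^z$ and $z\in\mathcal B$.
\end{itemize}
Then for every nonzero $w\in\mathcal A$ there are $N\geq1$ and $a_\beta\in\mathcal A$ with $\sum_{|\beta|\leq N}a_\beta\,\partial^\beta w=1$.
\end{lem}

\begin{proof}
Each ring in the construction is stable under all $\partial_i$, and so is the ideal generated by the derivatives of $w$ of all orders. We show by induction that every nonzero stable ideal contains $1$. This is clear for $\R$. Suppose it holds for $\mathcal B$, and let $J$ be a nonzero stable ideal of the next ring. As $J\cap\mathcal B$ is a stable ideal of $\mathcal B$, it suffices to show that it is nonzero.

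In case (a), multiply a nonzero element of $J$ by a power of $b$. In cases (b) and (c), $J$ has a nonzero element $u=\sum_{j=0}^nb_j\theta^j$ with $b_j\in\mathcal B$. Choose $u$ and this representation with $n$ minimal, and suppose $n\geq1$. Put $b=b_n$ in case (b) and $b=b_0$ in case (c). Then $b\neq0$ by minimality, since in case (c) we could otherwise divide by $\theta$. The element $b\,\partial_iu-u\,\partial_ib$ of $J$ has a representation of degree at most $n$, without the term $\theta^n$ in case (b) and without the constant term in case (c). By minimality it is zero, for every $i$. So $u/b$ is constant on a ball where $b$ does not vanish. By analyticity $u$ is a real multiple of $b$, which contradicts $n\geq1$. Hence $n=0$ and $u\in\mathcal B$.
\end{proof}

We combine this with a sublevel set estimate of van der Corput type (compare \cite{CCW1999}).

\begin{proof}[Proof of Theorem \ref{thm:ball}]
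Partition $\R^d$ into finitely many sets according to which $z_j$ are positive, and let $\Omega$ be one of them. On $\Omega$ each nonanalytic activation acts by a single branch, of the form $cz$ or $c(e^z-1)$. Using these branches everywhere gives definable analytic functions $\tilde z_j$ and $\tilde f$ on $\R^d$, equal to $z_j$ and $f$ on $\Omega$. Put $w=\tilde f-v$. If $w$ is identically zero, then $\Prob(Z\in\Omega)\leq\Prob(Y=v)=0$. So we assume $w\neq0$.

Starting from $\R[x_1,\dots,x_d]$, adjoin for $z=\tilde z_1,\tilde z_2,\dots$ in turn the functions
$$
e^{\pm z},\quad\frac1{1+e^z},\quad\frac1{1+e^{2z}},\quad\frac1{1+(1+e^z)^2},\quad\log(1+e^z)\text{ ,}
$$
followed by $e^{\pm z^2/2}$ and $\Phi(z)$ if $\kappa=2$. The output of each unit is a polynomial in $z$ and these functions, so the next $\tilde z_j$ belongs to the current ring. The resulting ring $\mathcal A$ is as in Lemma \ref{lem:simple}, and $w\in\mathcal A$.

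All the activations grow at most linearly, so $|\tilde z_j|=O(1+\norm x)$ on $\Omega$. For $R\geq1$ let $\Omega_R=\Omega\cap\{\norm x\leq R\}$. Each generator of $\mathcal A$, and hence each element of $\mathcal A$, is bounded by $e^{O(R^\kappa)}$ on $\Omega_R$. Lemma \ref{lem:simple} then gives $N\geq 1$ and $C>0$, independent of $R$, such that
\begin{equation}\label{eq:lower}
\max_{|\beta|\leq N}|\partial^\beta w|\geq e^{-CR^\kappa}\quad\text{on }\Omega_R\text{ .}
\end{equation}

For small $s$, define $R\geq1$ by $e^{-CR^\kappa}=\sqrt s$. Put $\delta=s^{1/(2N)}$ and $s_j=s\,\delta^{-j}$, so that $s=s_0<\dots<s_N=\sqrt s$. Let $x\in\Omega_R$ with $|w(x)|<s$. By (\ref{eq:lower}) there is a least $j\leq N$ such that some derivative of order $j$ has modulus at least $s_j$ at $x$, and $j\geq1$. So $x$ belongs to one of the sets
$$
E_{\beta,i}=\bigl\{|\partial^\beta w|<s_{|\beta|},\ |\partial_i\partial^\beta w|\geq s_{|\beta|+1}\bigr\},\qquad|\beta|<N,\quad 1\leq i\leq d\text{ .}
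$$
By o-minimality, $E_{\beta,i}$ meets each line parallel to the $i$th axis in at most $M$ points and intervals, with $M$ independent of $s$ and of the line. By the mean value theorem each interval has length at most $2s_{|\beta|}/s_{|\beta|+1}=2\delta$. Hence $E_{\beta,i}\cap[-R,R]^d$ has volume at most $2M\delta(2R)^{d-1}$. Since $Z$ is light,
\begin{align*}
\Prob(Z\in\Omega,\ |Y-v|<s)&\leq O(\delta R^{d-1})+\Prob(\norm Z>R)\\
&=O\bigl(s^{1/(2N)}|\log s|^{(d-1)/\kappa}+s^{c/(2C)}\bigr)\text{ .}
\end{align*}
Summing over the sets $\Omega$ ends the proof.
\end{proof}

\section{Existence of the index through Extreme Value Theory}\label{sec:evt}
This section contains the main result: a definable generator has a tail index exactly when $T$ decays at least like a power. We use Gnedenko's criteria \cite[Theorem 1.2.1]{HF2006}. For $\xi\neq0$, $Y\in\D(\Hx)$ if and only if
\begin{equation}\label{eq:rv}
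\forall\lambda>0,\qquad\lim_{t\to\infty}T(\lambda t)/T(t)=\lambda^{-1/|\xi|}\text{ ,}
\end{equation}
with $\omega=\infty$ when $\xi>0$ and $\omega<\infty$ when $\xi<0$. Also, $Y\in\D(\mathcal H_0)$ if and only if there is a positive function $\eta$ such that
\begin{equation}\label{eq:gumbel}
\forall x\in\R,\qquad\lim_{s\uparrow\omega}S(s+x\eta(s))/S(s)=e^{-x}\text{ .}
\end{equation}

\begin{thm}\label{thm:main}
Let $Z$ have a definable density on $\R^d$, let $f:\R^d\to\R$ be definable and let $Y=f(Z)$.
\begin{itemize}
\item[(i)] $Y$ has a tail index if and only if $\rho>0$. The index is $\xi=1/\rho$ if $\omega=\infty$, and $\xi=-1/\rho$ if $\omega<\infty$.
\item[(ii)] If $|f(x)|\leq C(1+\norm x)^q$ for some $C,q>0$, if $\alpha>0$ and if $\omega=\infty$, then the index exists and $0\leq\xi\leq q/\alpha$. In particular $\xi=0$ when $Z=G_k^d$.
\item[(iii)] If $f$ is a standard network and $Z$ is light for $f$, for instance $Z=G_k^d$, then the index exists if and only if $\Prob(Y=\omega)=0$, and in that case $\xi\leq0$. It always exists if $f$ is nonconstant and its activations are analytic.
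\item[(iv)] For $Z=G_k^d$, every $\xi\leq0$ is the index of a standard network with at most two units.
\end{itemize}
\end{thm}

\begin{proof}
We begin with (i). The positive function $T(t)$ is the integral of the density of $Z$ over a definable family of sets. By Theorem \ref{thm:int}, $T\sim h$ with $h$ positive and definable. The definable function $-th'(t)/h(t)$ has a limit in $[-\infty,\infty]$. By integration, $-\log T(t)/\log t$ has the same limit, which must therefore be $\rho$:
\begin{equation}\label{eq:rho}
\lim_{t\to\infty}\frac{-t\,h'(t)}{h(t)}=\lim_{t\to\infty}\frac{-\log T(t)}{\log t}=\rho\text{ .}
\end{equation}
If $\rho<\infty$, integrating $h'/h$ from $t$ to $\lambda t$ gives $T(\lambda t)/T(t)\to\lambda^{-\rho}$ for every $\lambda>0$.

\textbf{Case $0<\rho<\infty$.}
Condition (\ref{eq:rv}) holds with the announced $\xi$.

\textbf{Case $\rho=\infty$.}
For $s$ near $\omega$, put $V(s)=h(s)$ if $\omega=\infty$ and $V(s)=h(1/(\omega-s))$ otherwise. Then $S\sim V$ as $s\uparrow\omega$. By (\ref{eq:rho}), $\eta=-V/V'$ is positive near $\omega$, with $\eta(s)=o(s)$ if $\omega=\infty$ and $\eta(s)=o(\omega-s)$ otherwise. The definable function $\eta'$ has a limit at $\omega$, and l'H\^opital's rule shows that this limit is $0$. So, uniformly for bounded $u$, the point $s+u\eta(s)$ tends to $\omega$ from below, and $\eta(s+u\eta(s))/\eta(s)\to1$ by the mean value theorem. Therefore
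$$
\log\frac{V(s+x\eta(s))}{V(s)}=-\int_0^x\frac{\eta(s)}{\eta(s+u\eta(s))}\,du\longrightarrow-x\text{ .}
$$
As $S\sim V$, condition (\ref{eq:gumbel}) holds and $\xi=0$.

\textbf{Case $\rho=0$.}
Here $T(2t)/T(t)\to1$, which excludes (\ref{eq:rv}). Suppose that (\ref{eq:gumbel}) holds. If $\omega=\infty$, then $S(s-\eta(s))\to0$, so eventually $\eta(s)\leq s$. If $\omega<\infty$, then eventually $S(s+2\eta(s))>0$, so $\eta(s)\leq(\omega-s)/2$. With $t=s$ in the first case and $t=1/(\omega-s)$ in the second,
$$
S(s+\eta(s))/S(s)\geq T(2t)/T(t)\longrightarrow1\text{ .}
$$
This contradicts (\ref{eq:gumbel}) at $x=1$, and (i) is proved.

For (ii), Markov's inequality gives $T(t)=O(t^{-p/q})$ for every $0<p<\alpha$. So $\rho\geq\alpha/q>0$, and (i) applies.

For (iii), $f$ grows at most linearly and $\alpha=\infty$. If $\omega=\infty$, then $\xi=0$ by (ii). If $\omega$ is finite and is not an atom, Theorem \ref{thm:ball} with $v=\omega$ gives $\rho>0$, so $\xi=-1/\rho\leq0$. If $\omega$ is an atom, then $\rho=0$ and there is no index. A nonconstant analytic function has level sets of measure zero, which gives the last assertion.

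For (iv), $f(x)=x_1$ gives $\xi=0$. For $c>0$ let $f(x)=\sigma(-c(1+x_1^+))$, where $\sigma(z)=z\Phi(z)$. This function is negative, it is bounded away from $0$ when $x_1$ is bounded above, and $-\log|f|\sim c^2x_1^2/2$ as $x_1\to+\infty$. Hence $\omega=0$. Since $-\log\Prob(Z_1>r)\sim r^2/2$, we get $\rho=1/c^2$ and $\xi=-c^2$.
\end{proof}

The inequality $\rho\geq\alpha/q$ in the proof of (ii) holds for any measurable $f$ with that growth, and an index $\xi>0$ forces $\omega=\infty$ and $\rho=1/\xi$. This is the moment comparison of \cite{Wiese2019}, and it recovers the conditional statement of \cite{Oriol2021} for all Lipschitz $f$. The new content is existence, for which the Lipschitz property is not enough. The next two examples show this, with $Z$ a standard Gaussian on $\R$.

\medskip
\textbf{Definability cannot be dropped in (ii).}
Let $f(x)=x+\sin x$, which is analytic, Lipschitz and strictly increasing. Here $\omega=\rho=\infty$, so only $\xi=0$ is possible. Let $x_n=(2n+1)\pi=f(x_n)$. For $u>0$,
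$$
y_n(u):=f(x_n+u/x_n)-x_n\sim\frac{u^3}{6x_n^3},\qquad\frac{S(x_n+y_n(u))}{S(x_n)}=\frac{1-\Phi(x_n+u/x_n)}{1-\Phi(x_n)}\longrightarrow e^{-u}\text{ .}
$$
As $S$ is monotone, (\ref{eq:gumbel}) would force $y_n(u)/\eta(x_n)\to u$, hence $y_n(2)/y_n(1)\to2$. This ratio tends to $8$, so there is no index.

\medskip
\textbf{The activations in (iii) cannot be arbitrary definable Lipschitz functions.}
The usual tanh approximation of GELU has the form $\sigma(z)=z/(1+e^{-az-bz^3})$ with $a,b>0$. For $f(x)=\sigma(-1-x^+)$ we have $f<0$, so $\omega=0$ is not an atom. However $-\log|f(x)|\sim bx^3$ as $x\to+\infty$, which gives $-\log T(t)=O((\log t)^{2/3})$. Thus $\rho=0$ and there is no index.

\medskip
The same tools apply to generators with several outputs.

\begin{cor}
Let $Z$ have a definable density and let $f_1,\dots,f_l$ be definable. If each $Y_i=f_i(Z)$ has a tail index, then the componentwise maximum of $n$ independent copies of $(Y_1,\dots,Y_l)$ converges in law, after an affine normalisation of each component, to a distribution with nondegenerate margins.
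\end{cor}

\begin{proof}
Consider one component, and define $V$ from $h$ as in the previous proof. As $\rho>0$, $V$ decreases strictly to $0$ near $\omega$. Put $b(t)=V^{-1}(1/t)$ for large $t$. Let $a(t)$ be $\xi b(t)$, $\eta(b(t))$ or $|\xi|(\omega-b(t))$ according as $\xi$ is positive, zero or negative. These functions are definable. By (\ref{eq:rv}), (\ref{eq:gumbel}) and monotonicity, $tS(b(t)+xa(t))\to-\log\Hx(x)$ for all $x$. Denote by $a_i,b_i$ the functions attached to $Y_i$. For fixed $x\in\R^l$, Theorem \ref{thm:int} shows that
$$
I_x(t)=t\,\Prob\bigl(Y_i>b_i(t)+x_ia_i(t)\text{ for some }i\bigr)
$$
has a limit in $[0,\infty]$. So the distribution function $(1-I_x(n)/n)^n$ of the normalised maximum converges at every $x$. Its margins converge to extreme value laws, so the sequence is tight and converges in law.
\end{proof}

Oriol and Miot also ask for the thinnest prior that can produce heavy tails. For definable densities the answer depends only on $\alpha$. The necessity below is the moment comparison recalled above.

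\begin{cor}
Let $Z$ have a definable density and let $\xi>0$. There is a Lipschitz function $f$ with $f(Z)\in\D(\Hx)$ if and only if $\alpha\leq1/\xi$.
\end{cor}

\begin{proof}
If $f$ exists, then $1/\xi=\rho\geq\alpha$. If $0<\alpha\leq1/\xi$, the function $f(x)=(1+\norm x)^{\alpha\xi}$ is Lipschitz and definable, with $\omega=\infty$ and $\rho=1/\xi$, so Theorem \ref{thm:main} applies. If $\alpha=0$, then $\Prob(\norm Z>r)\sim h(r)$ with $h$ definable, $\mathcal C^1$ and strictly decreasing on some $[r_0,\infty[$, and $rh'(r)/h(r)\to0$ by (\ref{eq:rho}). Thus $h(r)=r^{o(1)}$ and the derivative of $h^{-\xi}$ tends to $0$. So $f(x)=h(\max(\norm x,r_0))^{-\xi}$ is Lipschitz, and $\Prob(f(Z)>t)\sim t^{-1/\xi}$.
\end{proof}

\section{Conclusion and future work}
With a Gaussian-type prior, an atom at the upper endpoint is the only obstruction to the existence of a tail index for a standard network, and the possible indices are exactly the nonpositive ones. For any definable architecture of polynomial growth, an output that is unbounded above is in the Gumbel domain. For general definable priors and generators, the exponent $\rho$ and the finiteness of $\omega$ determine both the existence and the value of the index.

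The proof of Theorem \ref{thm:int} uses compactness, so it gives neither a rate of convergence of the maxima nor a way to compute $\xi$ from the weights. For bounded networks with attention or layer normalisation, Theorem \ref{thm:main} reduces existence to $\rho>0$, and it would be useful to read this condition off the architecture. Generators defined by the exact flow of a differential equation need not be definable and call for other methods.

\begin{thebibliography}{99}

\bibitem{Bareilles2025}
Gilles Bareilles, Allen Gehret, Johannes Aspman, Jana Lep\v{s}ov\'a, and Jakub Mare\v{c}ek.
\newblock Deep learning as the disciplined construction of tame objects.
\newblock arXiv:2509.18025, 2025.

\bibitem{CCW1999}
Anthony Carbery, Michael Christ, and James Wright.
\newblock Multidimensional van der Corput and sublevel set estimates.
\newblock {\em Journal of the American Mathematical Society}, 1999.

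\bibitem{CCRS2023}
Raf Cluckers, Georges Comte, Jean-Philippe Rolin, and Tamara Servi.
\newblock Mellin transforms of power-constructible functions.
\newblock arXiv:2304.04538, 2023.

\bibitem{CM2011}
Raf Cluckers and Daniel~J. Miller.
\newblock Stability under integration of sums of products of real globally subanalytic functions and their logarithms.
\newblock {\em Duke Mathematical Journal}, 2011.

\bibitem{CLR2000}
Georges Comte, Jean-Marie Lion, and Jean-Philippe Rolin.
\newblock Nature log-analytique du volume des sous-analytiques.
\newblock {\em Illinois Journal of Mathematics}, 2000.

\bibitem{Dries1997}
Lou van den Dries.
\newblock $T$-convexity and tame extensions II.
\newblock {\em Journal of Symbolic Logic}, 1997.

\bibitem{Dries1998}
Lou van den Dries.
\newblock {\em Tame Topology and O-minimal Structures}.
\newblock Cambridge University Press, 1998.

\bibitem{DS2000}
Lou van den Dries and Patrick Speissegger.
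\newblock The field of reals with multisummable series and the exponential function.
\newblock {\em Proceedings of the London Mathematical Society}, 2000.

\bibitem{HF2006}
Laurens de Haan and Ana Ferreira.
\newblock {\em Extreme Value Theory: An Introduction}.
\newblock Springer, 2006.

\bibitem{Hashorva2015}
Enkelejd Hashorva, Dmitry Korshunov, and Vladimir~I. Piterbarg.
\newblock Asymptotic expansion of Gaussian chaos via probabilistic approach.
\newblock {\em Extremes}, 2015.

\bibitem{Huster2021}
Todd Huster, Jeremy Cohen, Zinan Lin, Kevin Chan, Charles Kamhoua, Nandi~O. Leslie, Cho-Yu~Jason Chiang, and Vyas Sekar.
\newblock Pareto GAN: Extending the representational power of GANs to heavy-tailed distributions.
\newblock In {\em International Conference on Machine Learning}, 2021.

\bibitem{Jaini2020}
Priyank Jaini, Ivan Kobyzev, Yaoliang Yu, and Marcus Brubaker.
\newblock Tails of Lipschitz triangular flows.
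\newblock In {\em International Conference on Machine Learning}, 2020.

\bibitem{Kratsios2026}
Anastasis Kratsios, Gregory Cousins, Haitz S\'aez de Oc\'ariz Borde, Bum~Jun Kim, and Simone Brugiapaglia.
\newblock Every feedforward neural network definable in an o-minimal structure has finite sample complexity.
\newblock arXiv:2605.07097, 2026.

\bibitem{Lafon2023}
Nicolas Lafon, Philippe Naveau, and Ronan Fablet.
\newblock A VAE approach to sample multivariate extremes.
\newblock arXiv:2306.10987, 2023.

\bibitem{Oriol2021}
Beno\^it Oriol and Alexandre Miot.
\newblock On some theoretical limitations of Generative Adversarial Networks.
\newblock arXiv:2110.10915, 2021.

\bibitem{PS2003}
Marius van der Put and Michael~F. Singer.
\newblock {\em Galois Theory of Linear Differential Equations}.
\newblock Springer, 2003.

\bibitem{Rosenlicht1983}
Maxwell Rosenlicht.
\newblock The rank of a Hardy field.
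\newblock {\em Transactions of the American Mathematical Society}, 1983.

\bibitem{Tam2025}
Edric Tam and David~B. Dunson.
\newblock On the statistical capacity of deep generative models.
\newblock arXiv:2501.07763, 2025.

\bibitem{Wiese2019}
Magnus Wiese, Robert Knobloch, and Ralf Korn.
\newblock Copula \& marginal flows: Disentangling the marginal from its joint.
\newblock arXiv:1907.03361, 2019.

\end{thebibliography}

\end{document}
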